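# A short proof of the limit distribution of a doubly robust log-concave density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ham, Westling and Doss estimate a log-concave counterfactual density by isotonizing a doubly robust estimator of the distribution function and then applying the log-concave projection. Their main theorem gives the joint pointwise limit distribution of the estimator and its derivative at two treatment levels. We give a short proof of this result. An exact identity removes the isotonization from the local analysis, and one compactness argument yields both the rate and the limit. The proof allows coarser grids and drops a condition that forces bounded support. The theorem as printed omits two bounds on the nuisance estimators that its original proof uses. We state these bounds explicitly and show that the theorem is false without either one.

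## 1 Introduction

A treatment can change the shape of an outcome distribution while leaving its mean fixed. Counterfactual densities describe such effects (Kennedy et al., 2023), and log-concavity allows a density to be estimated without a bandwidth (Dümbgen and Rufibach, 2009). Ham, Westling and Doss (2024), henceforth HWD, combined these ideas. They form a doubly robust estimator of the counterfactual cumulative distribution function (CDF), isotonize it on a grid, and take its log-concave projection. Their Theorem 2 identifies the pointwise limit distribution, on which their confidence intervals rest.

Their proof follows Groeneboom et al. (2001b) and Balabdaoui et al. (2009). It bounds the distance between knots, deduces local rates for the estimator and its derivative, and establishes joint convergence of six localized processes. Along the way, it extends results of Westling et al. (2020) to show that isotonization is negligible at the local scale.

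In this paper, we replace these steps with two observations. First, the estimator satisfies its characterizing inequalities exactly with respect to the CDF estimator *before* isotonization, so there is no local isotonization error to bound. Second, the rate follows from the compactness argument that is needed anyway to identify the limit. We rescale the problem at the scale of the estimator's own error. If that scale were too large, the noise would disappear in the limit while the error survived, which is impossible. No bound on the distance between the estimator's knots is needed.

We do not use any lemma of HWD or any earlier limit distribution for a shape-constrained estimator. We also prove what we need about the limiting *invelope* process. Groeneboom et al. (2001a) constructed it for quartic drift. For higher-order drift, Ghosal and Sen (2017, Remark 3), for example, assume the corresponding result.

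Several ingredients have precedents. Rescaling to reach a contradiction is standard in elliptic regularity theory (e.g., Simon, 1997). Identifying a limit through its characterization is the strategy of Groeneboom et al. (2001b). Anevski and Hössjer (2006) and Westling and Carone (2020) separate the analysis of a generic primitive estimator from that of the shape constraint in monotone problems. Our uniqueness proof shortens the approach of Groeneboom et al. (2001a), which uses cubic interpolation and integration by parts. It includes a bound in the spirit of Dümbgen et al. (2007).

One qualification is necessary. The proof in HWD uses two bounds that do not follow from their stated conditions, and their theorem is false as printed. We prove its full conclusion with those two bounds stated as Assumption L, and with some of the other conditions weakened or removed.

Sections 2 and 3 describe the setting and the estimator. Section 4 treats consistency, and Section 5 states the theorem and discusses its conditions. Appendix A lists the standard results we use, Appendix B contains the proofs, and Appendix C contains the counterexamples.

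## 2 Causal setup

### 2.1 Notation

The data are $n$ independent copies of $(X,A,Y)\sim P$, with covariates $X$, treatment $A\in\{0,1\}$ and real outcome $Y$. We write $\mathbb P_n$ for the empirical measure and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. The $L_2(P)$ norm is $\|\cdot\|$, and $\|f\|_S=\|fI(X\in S)\|$. The Lebesgue $L_1$ norm on $\mathbb R$ is $\|\cdot\|_1$. The symbol $\lesssim$ hides a constant. For a class $\mathcal G$ with envelope $G$, put

$$J(\mathcal G,G)=\sup_Q\int_0^1\sqrt{1+\log N(\varepsilon\|G\|_{Q,2},\mathcal G,L_2(Q))}\,d\varepsilon .$$

We adopt the usual measurability conventions for empirical processes. A *knot* of a concave function is an interior point of its domain in no neighborhood of which it is affine.

### 2.2 Causal parameter and its identification

Let $Y^a$ be the potential outcome under treatment $a$. Denote its CDF by $F_a$, its density by $p_a=e^{\varphi_a}$, and the interior of its support by $(\ell_a,u_a)$. Let

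$$\pi_{a,*}(x)=P(A=a\mid X=x),\qquad \phi_{a,*}(s|x)=P(Y\le s\mid X=x,A=a).$$

**Assumption I.** For each $a$: (I1) $Y=Y^a$ when $A=a$; (I2) $A$ and $Y^a$ are independent given $X$; (I3) $\pi_{a,*}$ is bounded away from zero; (I4) $p_a$ is log-concave.

It follows that $F_a(s)=P\phi_{a,*}(s|X)$. As in HWD, the conditional density is $\eta_{a,*}(s|x)=\partial_s\phi_{a,*}(s|x)$, and $p_a$ is identified by $p_a(s)=P\eta_{a,*}(s|X)$. We take this to hold at the point of interest, which is the only place we use it. We drop the subscript $a$ when the treatment level is fixed, and write $T=I(A=a)$.

## 3 Estimation

### 3.1 One-step CDF estimator and its monotone correction

Given nuisance estimators $\hat\pi$ and $\hat\phi$, the one-step estimator is

$$\hat F(s)=\mathbb P_n\left[\frac{T}{\hat\pi(X)}I(Y\le s)+\Big\{1-\frac{T}{\hat\pi(X)}\Big\}\hat\phi(s|X)\right].$$

Conditioning on $X$ gives the decomposition

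$$(\hat F-F)(s)=(\mathbb P_n-P)\left[\frac{T}{\hat\pi}I(Y\le s)+\Big(1-\frac{T}{\hat\pi}\Big)\hat\phi(s)\right]+P\left[\Big(1-\frac{\pi_*}{\hat\pi}\Big)(\hat\phi-\phi_*)(s)\right].\tag{1}$$

Let $s_1<\dots<s_m$ be a possibly random grid, depending on $n$ and $a$, with constant spacing $\delta=\delta_n$.

**Assumption G.** (G1) $[s_2,s_m]\subset(\ell_a,u_a)$, $s_1\to_p\ell_a$ and $s_m\to_pu_a$; (G2) $\delta\to_p0$.

For a function $f$, let $f^\circ$ be the step function equal to $0$ on $(-\infty,s_2)$, to $f(s_j)$ on $[s_j,s_{j+1})$ for $2\le j<m$, and to $1$ on $[s_m,\infty)$. Let $\tilde F$ be $\hat F^\circ$ truncated to $[0,1]$. The corrected estimator $\hat F^c$ is obtained from $\tilde F$ by replacing $(\tilde F(s_j))_{2\le j<m}$ with its isotonic regression.

### 3.2 Log-concave counterfactual density estimator

The estimator $\hat p=e^{\hat\varphi}$ is the log-concave projection of $\hat F^c$. That is, it maximizes $\int\log f\,d\hat F^c$ over log-concave densities $f$. Let $F_{\hat p}$ be its CDF. Although $\tilde F$ need not be monotone, it can replace $\hat F^c$ in the characterization of $\hat p$.

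**Lemma 1.** *Whenever $\hat F^c$ is nondegenerate, the function $\Delta(s)=\int_{-\infty}^s(\tilde F-F_{\hat p})$ is nonnegative and vanishes at every knot of $\hat\varphi$.*

## 4 Consistency

We keep the labels that HWD give to their conditions.

**Assumption E.** There are functions $\pi_\infty$ and $\phi_\infty$ such that:

- (E1) $\|\hat\pi-\pi_\infty\|\to_p0$ and $\big\|\int|\hat\phi-\phi_\infty|(s|X)\,ds\big\|\to_p0$.
- (E2) $\hat\pi$ and $\pi_\infty$ take values in $[1/K,1]$ for a constant $K$.
- (E3) $\hat\phi$ and $\phi_\infty$ are conditional CDFs, and $\int|s|\,d\hat\phi(s|X)\le h(X)$ for large $n$, where $h\in L_2(P)$.
- (E4) $\pi_\infty=\pi_*$ on $S_1$ and $\phi_\infty=\phi_*$ on $S_2$, where $P(X\in S_1\cup S_2)=1$.
- (E5) $|\phi_\infty(t|X)-\phi_\infty(s|X)|\le R(X)|t-s|$ for all $s,t$, where $R\in L_2(P)$.

HWD use sets of pairs $(x,a)$ in (E4) and in (E6) below. Our sets are their sections at $a$, and by (I3) their conditions imply ours.

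**Assumption EC.** The estimators $\hat\pi$ and $\hat\phi$ lie in fixed classes $\mathcal F_\pi$ and $\mathcal F_\phi$, and the following classes are $P$-Glivenko–Cantelli:

- (EC1) $\mathcal F_\pi$ and $\{\phi(s|\cdot):s\in\mathbb R,\ \phi\in\mathcal F_\phi\}$.
- (EC2) $\{\int_{-\infty}^{-t}\phi(s|\cdot)\,ds,\ \int_t^\infty[1-\phi(s|\cdot)]\,ds:t\ge0,\ \phi\in\mathcal F_\phi\}$.

We may discard members of $\mathcal F_\pi$ that violate (E2) and members of $\mathcal F_\phi$ that are not conditional CDFs.

**Lemma 2.** *Under Assumptions I and G, (E1)–(E4) and (EC1)–(EC2), both $\|\hat F-F\|_1$ and $\|\hat F^c-F\|_1$ are $o_p(1)$. Moreover, $\hat\varphi\to_p\varphi$ uniformly on compact subsets of $(\ell_a,u_a)$.*

## 5 Limit distribution

Fix a point $s_0$ and let $I_\omega=[s_0-\omega,s_0+\omega]$, where $\omega>0$ may be decreased as needed.

**Assumption R.** We have $p(s_0)>0$. For an even $k\ge2$, the function $\varphi$ is $k$ times continuously differentiable near $s_0$, with $\varphi^{(j)}(s_0)=0$ for $2\le j<k$ and $\varphi^{(k)}(s_0)<0$.

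This is (R1)–(R2) of HWD. Their (R2) prints $p''$ for $\varphi''$, and we follow the definition of $k$ in their discussion. Put

$$v=v_n=n^{-1/(2k+1)},\qquad \nabla_sf=f(s_0+s)-f(s_0),$$

$$\Pi_S=\|\hat\pi-\pi_\infty\|_S,\qquad \Lambda_S=\sup_{s\ne t\in I_\omega}\frac{\|(\hat\phi-\phi_\infty)(t)-(\hat\phi-\phi_\infty)(s)\|_S}{|t-s|}.$$

**Assumptions E and EC (cont.).**

- (E6) The quantities $\Pi_{S_1\cap S_2}\Lambda_{S_1\cap S_2}$, $\Pi_{S_1\setminus S_2}$ and $\Lambda_{S_2\setminus S_1}$ are $o_p(v^k)$, and $\Lambda_{S_1\setminus S_2}=o_p(1)$.
- (E7) There are $\alpha\in(1/2,1]$ and $R_1\in L_2(P)$ such that $|\phi(t|X)-\phi(s|X)|\le R_1(X)|t-s|^\alpha$ for $s,t\in I_\omega$ and $\phi\in\mathcal F_\phi$. We may take $R_1\ge1$.
- (EC3) For some $V\in[0,2)$, we have $\sup_Q\log N(\varepsilon,\mathcal G,L_2(Q))\lesssim\varepsilon^{-V}$ for $\mathcal G=\mathcal F_\pi$ and, uniformly in $s$, for $\mathcal G=\{\phi(s|\cdot):\phi\in\mathcal F_\phi\}$.

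The next assumption contains the two bounds mentioned in the introduction. Let $\Phi_r=\{\nabla_s\phi:|s|\le r,\ \phi\in\mathcal F_\phi\}$.

**Assumption L.**

- (L1) $J(\Phi_r,r^\alpha R_1)=o(r^{1/2-\alpha})$ as $r\downarrow0$.
- (L2) $\sup_{0<|s|\le\omega}|s|^{-1}\big|P[I_{S_1\setminus S_2}(1-\pi_*/\hat\pi)\nabla_s\phi_*]\big|=o_p(v^k)$.

We call $H\in C^2(\mathbb R)$ an *invelope* of a continuous function $G$ if $H\le G$, $H''$ is concave, and $\int(G-H)\,dH'''=0$. The last condition says that $H''$ is affine on every interval where $H<G$. For a standard two-sided Brownian motion $W$, let $H_k$ be the invelope of

$$Y_k(t)=\int_0^tW(u)\,du-t^{k+2}.$$

Its almost sure existence and uniqueness are established in the course of the proof. Derivatives of $\hat p$ and $\hat\varphi$ are taken from the left.

**Theorem 1.** *Suppose that Assumptions I, G, R and L, (E1)–(E7) and (EC1)–(EC3) hold for $a=0,1$, and that $\delta_n=o_p(n^{-k/(2k+1)})$. Define*

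$$\chi_a=P\left[\frac{\pi_{a,*}(X)}{\pi_{a,\infty}^2(X)}\eta_{a,*}(s_0|X)\right],\qquad \tau_a=\frac{\sqrt{\chi_a}}{p_a(s_0)},\qquad \sigma_a=\frac{|\varphi_a^{(k)}(s_0)|}{(k+2)!}.$$

*Then, jointly for $a=0,1$,*

$$\begin{pmatrix}n^{k/(2k+1)}\{\hat\varphi_a(s_0)-\varphi_a(s_0)\}\\ n^{(k-1)/(2k+1)}\{\hat\varphi_a'(s_0)-\varphi_a'(s_0)\}\end{pmatrix}\to_d\begin{pmatrix}(\sigma_a\tau_a^{2k})^{1/(2k+1)}H_{ak}''(0)\\ (\sigma_a^3\tau_a^{2k-2})^{1/(2k+1)}H_{ak}'''(0)\end{pmatrix},\tag{2}$$

*where $H_{0k}$ and $H_{1k}$ are independent copies of $H_k$. The same holds for $\hat p_a$ and $p_a$ in place of $\hat\varphi_a$ and $\varphi_a$, with the right side multiplied by $p_a(s_0)$.*

These are the limits and constants of Theorem 2 of HWD. They require the finer spacing $\delta_n=O_p(n^{-(k+1)/(2k+1)})$. They also impose a condition (E8), namely $|\phi_\infty(t|X)-\phi_\infty(s|X)|\ge R_2(X)|t-s|$ throughout $(\ell_a,u_a)$ with $P(R_2>0)>0$. Since a CDF is bounded, (E8) forces bounded support. Theorem 1 does not need it, and so also covers normal and logistic densities.

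We now discuss Assumption L. The proof in HWD treats $J(\Phi_r,r^\alpha R_1)$ as bounded in $r$, which is stronger than (L1). Thus (L1) is automatic if the entropy bound in (EC3) is understood to apply to $\Phi_r$ relative to its envelope. Under the literal (EC3), discretizing $s$ at spacing $r(\varepsilon/2)^{1/\alpha}$ gives

$$\log N(\varepsilon r^\alpha\|R_1\|_{Q,2},\Phi_r,L_2(Q))\lesssim(\varepsilon r^\alpha)^{-V}+\log(2/\varepsilon).$$

Hence $J(\Phi_r,r^\alpha R_1)\lesssim r^{-\alpha V/2}$, and (L1) holds whenever the entropy exponent of $\mathcal F_\phi$ satisfies $V<2-1/\alpha$.

Condition (L2) is vacuous when $\phi_\infty=\phi_*$, since $S_2$ can then be the whole covariate space. It follows from (E6) and the Cauchy–Schwarz inequality when $\phi_*$ satisfies the bound in (E5). HWD infer it from $P|\nabla_s\phi_*|\lesssim|s|$, but this $L_1$ bound cannot be paired with an $L_2$ rate for $\hat\pi$.

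Neither condition can be dropped, and the threshold $2-1/\alpha$ is exact.

**Proposition 1.** *In each of the following cases, there is an example that satisfies all the printed conditions of Theorem 2 of HWD and for which (2) fails:*

*(a) (L2) holds, and $\alpha\in(1/2,1]$ and $V\in[2-1/\alpha,2)$ are prescribed;*

*(b) (L1) holds.*

## Appendix A. Standard tools

**(T1) Isotonic regression** (Robertson et al., 1988, Chapter 1). Let $y^*$ be the equally weighted isotonic regression of a vector $y$. The partial sums of $y-y^*$ are nonnegative. They vanish at the last index and at each $i$ with $y_i^*<y_{i+1}^*$. Also, $\sum|y_j^*-z_j|\le\sum|y_j-z_j|$ for every nondecreasing $z$.

**(T2) Log-concave projection** (Dümbgen et al., 2011, Theorems 2.2, 2.7 and 2.15). A nondegenerate CDF $G$ with finite mean has a unique log-concave projection $f$. The function $\int_{-\infty}^s(G-F_f)$ is nonnegative and vanishes at the knots of $\log f$. If CDFs $G_n$ satisfy $\|G_n-G\|_1\to0$, their projections converge to $f$ uniformly on compact subsets of the interior of $\{f>0\}$.

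**(T3) Preservation** (van der Vaart and Wellner, 2000, Theorem 3). A continuous function of finitely many Glivenko–Cantelli classes is Glivenko–Cantelli if it has an integrable envelope.

The remaining results are from van der Vaart and Wellner (1996).

**(T4) Maximal inequality** (Theorems 2.14.1 and 2.6.7). We have $\mathbb E\sup_{g\in\mathcal G}|\mathbb G_ng|\lesssim J(\mathcal G,G)\|G\|$. The covering numbers of a VC class, relative to its envelope, are bounded by a polynomial in $1/\varepsilon$ that depends only on its VC index.

If $\mathcal B$ is a class bounded by $K$, then covering it under the measure $G^2dQ/QG^2$ shows that

$$N(2\varepsilon K\|G\|_{Q,2},\mathcal B\cdot\mathcal G,L_2(Q))\le N(\varepsilon\|G\|_{Q,2},\mathcal G,L_2(Q))\,\sup_{Q'}N(\varepsilon K,\mathcal B,L_2(Q')).\tag{3}$$

**(T5) Changing classes** (Theorems 2.11.1 and 2.11.22). Let $\{f_{n,u}\}$ be indexed by a totally bounded semimetric space with semimetric $\rho$. Suppose its envelopes satisfy $\|G_n\|=O(1)$ and $\sup G_n=o(\sqrt n)$, and its uniform entropy relative to $G_n$ is $O(\varepsilon^{-V'})$ for some $V'<2$, uniformly in $n$. If $\sup_{\rho(u,u')<\zeta_n}\|f_{n,u}-f_{n,u'}\|\to0$ for every $\zeta_n\downarrow0$, then $u\mapsto\mathbb G_nf_{n,u}$ is asymptotically $\rho$-equicontinuous.

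**(T6) Almost sure representation** (Theorem 1.10.4 and Addendum 1.10.5). If a sequence of statistics converges in distribution to a separable limit, the underlying samples and the limit can be realized on one probability space so that the convergence is almost sure.

## Appendix B. Proofs

### B.1 Proof of Lemma 1

Write $\Delta=\Delta_1+\Delta_2$, where

$$\Delta_1(s)=\int_{-\infty}^s(\tilde F-\hat F^c),\qquad\Delta_2(s)=\int_{-\infty}^s(\hat F^c-F_{\hat p}).$$

The function $\Delta_1$ linearly interpolates $\delta$ times the partial sums in (T1). It is therefore nonnegative and vanishes at every jump of $\hat F^c$. By (T2), $\Delta_2$ is nonnegative and vanishes at every knot of $\hat\varphi$.

It remains to see that every knot is a jump. Otherwise $\hat F^c$ would be constant near the knot, so $\Delta_2''=-\hat p<0$ there, and $\Delta_2$ could not have a minimum at that point. ∎

### B.2 Proof of Lemma 2

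The first term of (1) is $o_p(1)$ uniformly in $s$, by (EC1) and (T3). By (E4), $(1-\pi_*/\pi_\infty)(\phi_\infty-\phi_*)=0$. The second term is therefore at most $KP|\hat\phi-\phi_\infty|(s)+K^2\|\hat\pi-\pi_\infty\|$ in absolute value. Hence (E1) gives $\int_{-M}^M|\hat F-F|\to_p0$ for each $M$.

For the left tail, the law of large numbers, (EC2) and (E1) give

$$\begin{aligned}\int_{-\infty}^{-M}|\hat F|&\le K\,\mathbb P_n\int_{-\infty}^{-M}\{TI(Y\le s)+\hat\phi(s)\}\,ds\\&=K\,P\int_{-\infty}^{-M}\{TI(Y\le s)+\phi_\infty(s)\}\,ds+o_p(1).\end{aligned}$$

The last expectation is finite by (I4), (E1) and (E3), so it tends to zero as $M\to\infty$. The same argument applies to $1-\hat F$ on $[M,\infty)$. Since $F$ has a finite mean, $\|\hat F-F\|_1\to_p0$.

Neither truncation nor isotonization increases the $\ell_1$ distance to the vector $(F(s_j))$, by (T1). Also, $\hat F-F$ has total variation at most $2K+1$. Thus

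$$\|\hat F^c-F^\circ\|_1\le\delta\sum_{j=2}^{m-1}|(\hat F-F)(s_j)|\le\|\hat F-F\|_1+(2K+1)\delta\to_p0.$$

By Assumption G, $\|F^\circ-F\|_1\le\delta+\int_{-\infty}^{s_2}F+\int_{s_m}^\infty(1-F)\to_p0$. The last assertion follows from (T2), because $p$ is the projection of $F$. ∎

### B.3 Lemmas needed for Theorem 1

From now on we translate so that $s_0=0$. The first lemma concerns the limiting problem, with and without noise.

**Lemma 3.** *Let $k\ge2$ be even.*

*(a) The only invelope of $-t^{k+2}$ is the function itself.*

*(b) Almost surely, $Y_k$ has at most one invelope, and any invelope is a cubic polynomial near $0$.*

*Proof.* Write $G=B-q$, where $q(t)=t^{k+2}$, $B(t)=\int_0^tw$, and $w$ is $0$ or $W$. By the Borel–Cantelli lemma, we may assume that the oscillation of $w$ on $[j,j+1]$ is $O((1+|j|)^{1/4})$ for $j\in\mathbb Z$. In particular, $G(t)/|t|^3\to-\infty$ as $|t|\to\infty$.

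Let $H$ be an invelope and put $D=G-H\ge0$. On each component of $\{D>0\}$, $H$ is a cubic lying below $G$, so the component is bounded. At its endpoints, $D=D'=0$. Hence $H=\mathcal HG$ on the component, where $\mathcal H$ denotes cubic Hermite interpolation at the endpoints. Since $q^{(4)}\ge0$, the interpolation error formula gives $q\ge\mathcal Hq$. As $D=(B-\mathcal HB)-(q-\mathcal Hq)$, we obtain

$$0\le q-\mathcal Hq<B-\mathcal HB\quad\text{on the component}.\tag{4}$$

If $w=0$, this is impossible, which proves (a).

For (b), let $L$ be the length of the component and $\mu$ the oscillation of $W$ on it. Subtracting a tangent line from $B$ shows that $|B-\mathcal HB|\lesssim\mu L$ and $|(B-\mathcal HB)'|\lesssim\mu$. By (4) and the equivalence of norms on polynomials of degree at most $k+2$,

$$|(q-\mathcal Hq)^{(j)}|\lesssim\mu L^{1-j}.$$

Taking $j=1$ and $j=k+2$ gives $|D'|\lesssim\mu$ and $L^{k+1}\lesssim\mu$. For $t$ in the component, we thus have both

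$$(1+L)^3\lesssim1+\mu\qquad\text{and}\qquad\mu\lesssim(1+L)^{5/4}(1+|t|)^{1/4},$$

so $\mu\lesssim(1+|t|)^{3/7}$. Since $D'=0$ off the components, $D'(t)^2=o(|t|)$ as $|t|\to\infty$.

Now let $H_1,H_2$ be two invelopes, with $D_i=G-H_i$. Put $U=H_1-H_2=D_2-D_1$ and $E=(U')^2-UU''$. Since $D_i\,dH_i'''=0$, we have, in the sense of measures,

$$dE'=(U'')^2dt-U\,dU'''=(U'')^2dt-D_2\,dH_1'''-D_1\,dH_2'''\ \ge\ (U'')^2dt.$$

So $E$ is convex. We have $U\ge0$ at the zeros of $D_1$ and $U\le0$ at those of $D_2$. Hence $U$ has zeros tending to both $+\infty$ and $-\infty$, and along them $E=(U')^2=o(|t|)$. A convex function with this property is constant. Thus $U''=0$, and since $U$ has infinitely many zeros, $U=0$.

Finally, suppose $D(0)=0$. Then $H(0)=H'(0)=0$, so $B(t)\ge H(t)\ge-Ct^2$ near $0$ for some $C$. By Brownian scaling, the probability that $B(t)<-t^{3/2}$ is a positive constant for $t>0$. By Blumenthal's zero–one law, this inequality almost surely holds along a sequence $t\downarrow0$. Hence $D(0)>0$, and $H$ is cubic near $0$. ∎

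The next lemma is deterministic, and gives the rate and the limit together. Write $\mathcal I[f](s)=\int_0^s(s-u)f(u)\,du$.

**Lemma 4.** *Let $p=e^\varphi$ satisfy Assumption R, and let concave functions $\varphi_n$ converge uniformly to $\varphi$ on $I_\omega$. Let continuous functions $\Xi_n$ converge locally uniformly to $\Xi$, with $|\Xi_n(t)|\le M(1+t^2)$ for $|t|\le\omega/v$. Suppose that, for some affine functions $l_n$,*

$$\Delta_n(s)=l_n(s)+v^{k+2}\Xi_n(s/v)-\mathcal I[e^{\varphi_n}-p](s)\tag{5}$$

*is nonnegative on $I_\omega$ and vanishes at the knots of $\varphi_n$ there. Then every subsequence has a further subsequence along which*

$$v^{-k}\{\varphi_n(vt)-\varphi(0)-\varphi'(0)vt\}\to H''(t)\tag{6}$$

*locally uniformly, where $H$ is an invelope of $G(t)=\Xi(t)/p(0)-\sigma t^{k+2}$.*

*Proof.* Put $b=|\varphi^{(k)}(0)|/k!=(k+1)(k+2)\sigma$. Let $r=r_n$ be the smallest number in $[v,\omega]$ such that

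$$\sup_{|s|\le\rho}|\varphi_n(s)-\varphi(s)|\le b\rho^k/4\quad\text{for all }\rho\in[r,\omega].\tag{7}$$

By uniform convergence, $r$ exists for large $n$ and tends to zero. If $r>v$, then by continuity (7) is an equality at $\rho=r$. Define

$$e_n(t)=r^{-k}(\varphi_n-\varphi)(rt),\qquad g_n(t)=r^{-k}\{\varphi_n(rt)-\varphi(0)-\varphi'(0)rt\}.$$

All limits of functions below are locally uniform. By Taylor's theorem, $g_n-e_n\to-bt^k$. By (7), $|e_n(t)|\le(b/4)\max(1,|t|)^k$ for $|t|\le\omega/r$. The concave functions $g_n$ are therefore locally bounded. Along a subsequence, $g_n\to g$ for a concave $g$, and $v/r\to\lambda\in[0,1]$.

Since $e_n$ is locally bounded, $r^{-k}(e^{\varphi_n}-p)(rt)\to p(0)\{g(t)+bt^k\}$. Rescaling (5) gives

$$\frac{\Delta_n(rt)}{p(0)r^{k+2}}=\tilde l_n(t)+G_\lambda(t)-\mathcal I[g](t)+o(1),\tag{8}$$

where $\tilde l_n$ is affine, $G_\lambda(t)=\lambda^{k+2}G(t/\lambda)$ for $\lambda>0$, and $G_0(t)=-\sigma t^{k+2}$. For $\lambda=0$, we used $(v/r)^{k+2}|\Xi_n(rt/v)|\le M(v/r)^k(1+t^2)$.

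We have $2g_n(0)-g_n(1)-g_n(-1)\ge b-o(1)$, so $g_n$ eventually has a knot $t_n\in(-1,1)$. The left side of (8) vanishes at $t_n$ and is nonnegative at $\pm2$. Thus $\tilde l_n(t_n)$ is bounded and $\tilde l_n(\pm2)$ are bounded below, which bounds the coefficients of $\tilde l_n$. Along a further subsequence, $\tilde l_n\to l$.

Put $H^\lambda=\mathcal I[g]-l$. By (8), $H^\lambda\le G_\lambda$. On a compact interval where this inequality is strict, $g_n$ eventually has no knots, so $g$ is affine there. Hence $H^\lambda$ is an invelope of $G_\lambda$.

If $\lambda=0$, Lemma 3(a) gives $g=-bt^k$, so $e_n\to0$. But in this case $r>v$ eventually, and equality in (7) gives $\sup_{[-1,1]}|e_n|=b/4$. This contradiction shows that $\lambda>0$. The left side of (6) equals $(r/v)^kg_n(vt/r)$, so (6) holds with $H(t)=\lambda^{-k-2}H^\lambda(\lambda t)$. ∎

The last lemma concerns only the one-step estimator. Define

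$$\xi_n(t)=v^{-k-1}\nabla_{vt}(\hat F-F).$$

**Lemma 5.** *Under the conditions of Theorem 1,*

$$M_n:=\sup_{|t|\le\omega/v}\frac{|\xi_n(t)|}{1+|t|}=O_p(1).$$

*Moreover, $(\xi_{0,n},\xi_{1,n})\to_d(\sqrt{\chi_0}W_0,\sqrt{\chi_1}W_1)$ for the topology of locally uniform convergence, where $W_0,W_1$ are independent two-sided Brownian motions.*

*Proof.* Let $\iota_s=I(Y\le s)-I(Y\le0)$. Since $n^{-1/2}=v^{k+1/2}$, (1) gives, with $s=vt$,

$$\xi_n(t)=v^{-1/2}\mathbb G_n\frac{T\iota_s}{\hat\pi}+v^{-1/2}\mathbb G_n\Big[\Big(1-\frac T{\hat\pi}\Big)\nabla_s\hat\phi\Big]+v^{-k-1}P\Big[\Big(1-\frac{\pi_*}{\hat\pi}\Big)\nabla_s(\hat\phi-\phi_*)\Big].\tag{9}$$

Split the last expectation over the three sets in (E6). By Cauchy–Schwarz, (E5) and (L2), its absolute value is at most

$$K|s|\big\{\Pi_{S_1\cap S_2}\Lambda_{S_1\cap S_2}+\Lambda_{S_2\setminus S_1}+\Pi_{S_1\setminus S_2}(\Lambda_{S_1\setminus S_2}+\|R\|)+o_p(v^k)\big\}.$$

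So the third term of (9) is $|t|\,o_p(1)$, uniformly for $|t|\le\omega/v$.

The class $\{T\iota_s:|s|\le r\}$ is VC, and its envelope $TI(|Y|\le r)$ has norm $O(r^{1/2})$. The classes $\{1/\pi\}$ and $\{1-T/\pi\}$ are bounded by $K$ and inherit the entropy bound of $\mathcal F_\pi$. By (T4), (3) and (L1), uniformly in $n$ as $r\downarrow0$,

$$\mathbb E\sup_{|s|\le r}\Big|\mathbb G_n\frac{T\iota_s}{\hat\pi}\Big|=O(r^{1/2}),\qquad\mathbb E\sup_{|s|\le r}\Big|\mathbb G_n\Big[\Big(1-\frac T{\hat\pi}\Big)\nabla_s\hat\phi\Big]\Big|=o(r^{1/2}).$$

As in Kim and Pollard (1990), apply these bounds with $r=\min(2^jv,\omega)$, $j\ge0$. The expected contribution of the first two terms of (9) to $M_n$ is then $\lesssim\sum_j2^{-j}2^{j/2}<\infty$. This proves the first assertion. The second bound also shows that the second term of (9) is $o_p(1)$ uniformly on compact sets.

It remains to treat the first term. As $s\to0$, the nonnegative variables $s^{-1}\nabla_s\phi_*$ converge almost surely to $\eta=\eta_*(0|X)$, and their means converge to $p(0)=P\eta$. By Scheffé's lemma,

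$$s^{-1}\nabla_s\phi_*\to\eta\quad\text{in }L_1(P).\tag{10}$$

Let $f_{n,t,\pi}=v^{-1/2}T\iota_{vt}/\pi$, for $|t|\le C$ and $\pi\in\mathcal F_\pi\cup\{\pi_\infty\}$. This class has envelope $Kv^{-1/2}TI(|Y|\le Cv)$. By (10), uniformly in the indices,

$$\|f_{n,t,\pi}-f_{n,t',\pi'}\|^2\lesssim|t-t'|+P[(\pi-\pi')^2\eta]+o(1).$$

The middle term tends to zero with $\|\pi-\pi'\|$, because $|\pi-\pi'|\le1$ and $\eta$ is integrable. So (T5) applies with $\rho=|t-t'|+\|\pi-\pi'\|$. It gives tightness and, by (E1), allows us to replace $\hat\pi$ with $\pi_\infty$.

Finally, $Pf_{n,t,\pi_\infty}\to0$, and (10) gives

$$Pf_{n,t,\pi_\infty}f_{n,t',\pi_\infty}\to\chi\min(|t|,|t'|)\,I(tt'>0).$$

Products of functions from different treatment levels vanish identically. The multivariate Lindeberg theorem gives the stated finite-dimensional limits. ∎

### B.4 Proof of the main theorem

It suffices to prove the result along a further subsequence of any given subsequence. By Lemmas 2 and 5, Prohorov's theorem and (T6), we may assume that the following hold almost surely for both treatment levels: $\xi_n\to\sqrt\chi W$ locally uniformly, $M_n=O(1)$, $\delta=o(v^k)$, and the limits in Assumption G and Lemma 2. We fix such a sample point and verify the conditions of Lemma 4 on $I_{\omega/2}$.

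On $I_\omega$, the function $\hat F-F$ has oscillation $O(v^k)$ and $L_1$ norm $o(1)$, so it tends to zero uniformly. Truncation is therefore eventually inactive there. Thus $\tilde F(s)=\hat F(\bar s)$ on $I_{\omega/2}$, where $\bar s$ is the largest grid point not exceeding $s$. With $\beta=(\hat F-F)(0)-p(0)\delta/2$,

$$\tilde F(s)-F(s)-\beta=v^{k+1}\xi_n(\bar s/v)+p(0)(\bar s-s+\delta/2)+O\{\delta(|s|+\delta)\}.$$

The middle term integrates to zero over each grid cell, so its integral over any interval is $O(\delta^2)$. Hence

$$\Xi_n(t):=v^{-k-2}\int_0^{vt}(\tilde F-F-\beta)=\int_0^t\xi_n(\overline{vu}/v)\,du+O(\delta^2v^{-k-2}+\delta v^{-k}t^2).$$

The remainder is $o(1)(1+t^2)$, and $|\overline{vu}/v-u|\le\delta/v\to0$. It follows that $\Xi_n(t)\to\sqrt\chi\int_0^tW$ locally uniformly, and that $|\Xi_n(t)|\lesssim1+t^2$ for $|t|\le\omega/(2v)$.

The function $\Delta$ of Lemma 1 has the form (5), with this $\Xi_n$ and $\varphi_n=\hat\varphi$. Lemma 4 therefore applies with

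$$G(t)=\tau\int_0^tW-\sigma t^{k+2}.$$

For $\gamma=(\tau/\sigma)^{2/(2k+1)}$, Brownian scaling shows that $G(\gamma t)/(\sigma\gamma^{k+2})$ is a copy of $Y_k$. Almost surely it has an invelope $H_{ak}$ by Lemma 4, and only one by Lemma 3(b). All subsequential limits in (6) thus agree, and

$$v^{-k}\{\hat\varphi(vt)-\varphi(0)-\varphi'(0)vt\}\to\sigma\gamma^kH_{ak}''(t/\gamma)$$

locally uniformly. These functions are concave, and by Lemma 3(b) the limit is differentiable at $0$. So their values and left derivatives at $0$ converge to $\sigma\gamma^kH_{ak}''(0)$ and $\sigma\gamma^{k-1}H_{ak}'''(0)$, which are the limits in (2).

The invelope relation is closed in $C(\mathbb R)\times C^2(\mathbb R)$, so uniqueness makes $H_{ak}$ a measurable function of $W_a$. Hence $H_{0k}$ and $H_{1k}$ are independent.

For the densities, at the point $0$ we have $\hat p-p=\{p+o(1)\}(\hat\varphi-\varphi)$ and

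$$\hat p'-p'=\hat p\,(\hat\varphi'-\varphi')+(\hat p-p)\varphi'.$$

The last term is $O(v^k)=o(v^{k-1})$, which completes the proof. ∎

## Appendix C. Proof of Proposition 1

This appendix is not needed for Theorem 1. In both examples, $Y^0=Y^1=Y$ has the standard normal distribution truncated to $[-1,1]$, with CDF $F$ and density $p$. The treatment $A$ is Bernoulli$(1/2)$ and independent of $(X,Y)$. We take $s_0=0$, so that $k=2$ and $v=n^{-1/5}$. We also take $\pi_\infty=1/2$, $\phi_\infty=F$, and the grid $\{-1+j/n:0\le j<2n\}$. Conditions I, G, R, (E5) and (E8) hold, as does the grid condition of HWD.

Section B.4 uses the nuisance estimators only through the conclusions of Lemmas 2 and 5. Suppose those conclusions hold with limit $\sqrt{\chi_1}W_1(t)+ct$ for $a=1$, where $c\ne0$. Then $G$ and its invelope both gain the term $ct^2/\{2p(0)\}$. The first limit in (2) is shifted by $c/p(0)$, so (2) fails.

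**(a)** It suffices to take $V=2-1/\alpha$. Let $X$ be uniform on $[0,1]$ and independent of $Y$. Take $\hat\pi_a=1/2$ and $S_1=S_2=[0,1]$, so that (E6) and (L2) are trivial.

Divide $[0,1]$ into $N=\lceil v^{1-2\alpha}\rceil$ equal cells. Let $Z_j$ be the sum of $1-2A_i$ over the observations in cell $j$, and let $B_n$ be the union of the cells with $Z_j>0$. For an integer $L\ge1$, let $\Psi$ be the uniform CDF on $[-Lv,Lv]$. Set $\hat\phi_0=F$ and

$$\hat\phi_1(s|x)=F(s)+Lv^\alpha I_{B_n}(x)\{\Psi(s)-F(s)\},$$

using $\hat\phi_1=F$ when $Lv^\alpha>1$.

For fixed $L$, let $\mathcal F_\phi$ contain all possible values of these estimators over all $n$. Its members are CDFs on $[-1,1]$ and are uniformly $\alpha$-Hölder. Those with $Lv^\alpha\le\varepsilon$ are uniformly within $\varepsilon$ of $F$. The others come from $O(\varepsilon^{-5/\alpha})$ values of $n$, each contributing at most $2^N$ functions, with $N\lesssim\varepsilon^{-V}$. The supremum-norm entropy is thus $O(\varepsilon^{-V})$, and the classes in (EC1)–(EC2) are totally bounded in that norm. All the printed conditions hold.

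Let $c_0$ be the mean of the positive part of a standard normal variable. The central limit theorem and uniform integrability give $\mathbb E\sum_jZ_j^+\sim c_0\sqrt{nN}$. Changing one observation changes this sum by at most $2$, so its variance is $O(n)$ by the Efron–Stein inequality. Since $N\to\infty$,

$$v^\alpha\,\mathbb P_n[(1-2A)I_{B_n}(X)]=\{c_0+o_p(1)\}v^3.$$

Compare $\hat F_1$ with the estimator that uses $\hat\phi_1=F$, to which Lemmas 2 and 5 apply. The difference is $\{c_0+o_p(1)\}Lv^3(\Psi-F)$. If $L=L_n\to\infty$ with $L_n\le\log n$, this difference vanishes in $L_1$, so the conclusions of Lemma 2 persist. It adds to $\xi_{1,n}(t)$ a term that is bounded by $O_p(1)|t|$ and converges locally uniformly to $c_0t/2$. Thus (2) fails for every such sequence $L_n$.

If (2) held for every fixed $L$, a diagonal argument would give such a sequence along which it held. Hence (2) fails for some fixed $L$.

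**(b)** Let $U$ be uniform on $[0,1]$ and independent of $Y$, and let $X=(U,I(|Y|\le U^2))$. Then

$$\eta_*(0|X)=\frac{p(0)I(|Y|\le U^2)}{P(|Y|\le U^2\mid U)},$$

which has mean $p(0)$. Take $\hat\phi_a=F$, so that (L1) holds. Let $S_1$ be the whole covariate space and $S_2=\emptyset$. With $b=v^{1/4}$ and $B_n=\{b\le U\le2b,\ |Y|\le U^2\}$, define

$$1/\hat\pi_1=2+2(v^2/b)I_{B_n},\qquad\hat\pi_0=1-\hat\pi_1.$$

Since $P(B_n)=O(b^3)$, we have $\|\hat\pi_a-1/2\|=O(v^2b^{1/2})=o(v^2)$, which is (E6). The sequence $\hat\pi_a$ converges uniformly at a polynomial rate, so its entropy is logarithmic. All the printed conditions hold.

Lemma 2 applies, and the proof of Lemma 5 changes only in the third term of (9). That term comes from the second term of (1), which for $a=1$ equals

$$(v^2/b)\,P[I_{B_n}\{I(Y\le s)-F(s)\}].$$

Its derivative in $s$ is $(v^2/b)\,p(s)\{P(B_n\mid Y=s)-P(B_n)\}$. For large $n$, we have $P(B_n\mid Y=s)\le b$, with equality when $|s|\le b^2$. Since $b^2/v\to\infty$, the third term of (9) is $O(|t|)$ and converges locally uniformly to $p(0)t$. Hence (2) fails. ∎
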